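\documentclass{llncs}
\usepackage{amsmath, amssymb, hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Gaussian Mixtures Have \\ an Asymptotic ML Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Am\'endola, Drton and Sturmfels showed that Gaussian mixtures have no ML degree, and that their likelihood can have arbitrarily many critical points. We show that a count independent of the sample size survives for random data. Suppose the data have a bounded density with bounded support, and the covariances are equal or bounded below. Then the number of non-trivial critical points converges in distribution, with all moments, to a finite limit. This follows from a limit theorem for the topology of the critical set, valid for analytic models on compact domains with arbitrary singularities. For unbounded data with exponential tails we obtain a polylogarithmic bound.
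\end{abstract}

\section{Introduction}

Call a Gaussian mixture {\em non-trivial} if its weights are positive and its components are pairwise distinct. Our title refers to the following result.

\begin{theorem}
\label{thm:main}
Let $x_1,\ldots,x_N$ be independent draws from a distribution $P$ on $\RR^n$ with bounded density and bounded support. Let $Z_N$ be the number of non-trivial critical points of the log-likelihood function for the mixture of $k$ Gaussians, in either of two settings:
\begin{enumerate}
\item[(a)] the components share one unknown covariance matrix;
\item[(b)] the covariance matrices vary freely, and we count the critical points at which all their eigenvalues are at least a fixed $\sigma^2>0$.
\end{enumerate}
As $N\to\infty$, the count $Z_N$ converges in distribution, and with all its moments, to a finite random variable $Z$. There are $C,c>0$ with $\PP(Z>t)\le C\exp(-t^c)$ for all $t\ge0$. The same holds for the number of non-trivial local maxima.
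\end{theorem}

We call $\EE Z=\lim \EE Z_N$ the {\em asymptotic ML degree} of the model at $P$.

The maximum likelihood (ML) degree of an algebraic model counts the complex solutions of its likelihood equations \cite{CHKS}. It puts a ceiling on the number of isolated critical points, and this ceiling stays fixed as the sample grows. Am\'endola, Drton and Sturmfels \cite{ADS} proved that Gaussian mixtures have no such invariant. The estimates are transcendental, and for every $K$ there is a sample of size $2K$ with at least $K$ non-trivial critical points. They raised the question of what bounds remain possible. Khovanskii's theory \cite{Kho} allows $2^{O(N^2)}$ nondegenerate critical points. Theorem~\ref{thm:main} replaces this by a constant, at the price of averaging over the data, as one does for the average Euclidean distance degree \cite{DHOST}. Restrictions like the one in (b) are customary \cite{Hat}. They discard the spurious maxima that Day \cite{Day} found on small, nearly coplanar groups of points.

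If the expected log-likelihood is a Morse function on a compact domain, then the sample eventually has the same number of critical points as the population \cite{MBM}. For mixtures this hypothesis always fails, since weight can be moved between equal components. Symmetries of $P$ can also create continua of non-trivial critical points. Sampling noise breaks such degenerate sets into a random number of pieces. Our main tool, Theorem~\ref{thm:limit}, shows that the outcome has a limit law for every analytic model on a compact domain. It needs no identifiability, no nondegeneracy, and no relation between $P$ and the model.

A precedent is Reeds' theorem \cite{Ree} that the number of false maxima in the Cauchy location model has a Poisson limit. Watanabe's theory of singular models \cite{Wat} works under analytic hypotheses like ours. It describes the likelihood near its optimum but does not count critical points. For Gaussian mixtures, the population likelihood can have bad local maxima \cite{Jin}, and a finiteness theorem for it in one dimension appears in \cite{Pop}. Finiteness of the number of modes of the mixture density was proved in \cite{AR}. Closest in spirit is the work of Han, Shen and Wu \cite{HSW} on a different quantity, the number of atoms of the nonparametric MLE. They bound it polylogarithmically, and they show that it is bounded in probability for data from a finite mixture.

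Section~\ref{sec2} establishes the limit law and computes an example. Section~\ref{sec3} gives a tail bound that is uniform in $N$. Section~\ref{sec4} completes the proof of Theorem~\ref{thm:main}. It also shows that $Z_N\le(\log N)^C$ with high probability for unbounded data with exponential tails, such as data drawn from a Gaussian mixture. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $N$.

\section{Passing to the Limit}
\label{sec2}

We work with globally subanalytic sets, called {\em definable} for short \cite{DM}. This class contains the semialgebraic sets and the graphs of analytic maps restricted to compact semialgebraic subsets of their domains. It is closed under Boolean operations and projections. A definable set has finitely many connected components. In a definable family indexed by $\varepsilon>0$, the homeomorphism type is constant for small $\varepsilon$. We shall use Thom's first isotopy lemma \cite[Chapter II]{GWPL} and the following classical result \cite{Hir,Loi}.

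\begin{theorem}[Thom stratification]
\label{thm:thom}
Consider finitely many definable subsets of $\RR\times\RR^D$, and let $\varepsilon$ be the first coordinate. There is a finite Whitney stratification of $\RR\times\RR^D$ by smooth definable manifolds, compatible with these sets and with $\{\varepsilon=0\}$, that has the following property. If points $y_i$ of a stratum $Y$ tend to a point $y$ of a stratum $\Gamma\subset\{\varepsilon=0\}$, and $T_{y_i}Y\cap\ker d\varepsilon\to\tau$, then $T_y\Gamma\subset\tau$.
\end{theorem}

Fix a compact convex semialgebraic set $\Theta\subset\RR^p$ and a neighborhood $\Omega$ of $\Theta$ in $\CC^p$. All holomorphic maps below are real at real points. Let $s_1,s_2,\ldots:\Omega\to\CC^d$ be independent and identically distributed holomorphic maps with
\[
\EE\,\sup_\Omega|s_1|^2<\infty \enspace .
\]
Write $F_N=(s_1+\cdots+s_N)/N$ and $m=\EE s_1$. Let $W$ be the centered Gaussian map with the same covariance as $s_1$. For a semialgebraic set $S\subset\Theta\times\RR^d$, put
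\[
\cZ(F)\,=\,\{\theta\in\Theta:(\theta,F(\theta))\in S\}\enspace .
\]
If $s_i$ is the score of the $i$th observation and $S=\Theta\times\{0\}$, then $\cZ(F_N)$ is the critical set of the log-likelihood function.

\begin{theorem}
\label{thm:limit}
One can realize $W$ and a copy of each $F_N$ on one probability space so that, almost surely, $\cZ(F_N)$ is homeomorphic to $\cZ(m+\varepsilon W)$ for all sufficiently large $N$ and all sufficiently small $\varepsilon>0$.
\end{theorem}

The central limit theorem gives $F_N=m+N^{-1/2}W_N$ with $W_N\to W$. It is well known that topology passes to a transversal limit; see \cite{LS} for random maps. Here, however, the limit $m$ can be arbitrarily degenerate, and so can the covariance of $W(\theta)$. The next two lemmas deal with these obstacles. The first divides out the degeneracy of $W$, in the spirit of the Bautin ideals in \cite{FY}.

Let $\Omega_j$ be the set of points of $\CC^p$ at distance less than $j\rho$ from $\Theta$. Taking $\rho$ small, we may assume $\Omega=\Omega_4$. Let $\cH$ be the real Hilbert space of square-integrable holomorphic maps $\Omega\to\CC^d$. Let $b_1,b_2,\ldots$ be a complete orthogonal list of eigenvectors for the nonzero eigenvalues of the covariance operator of $s_1$. Scale them so that $\|b_j\|^2$ is the eigenvalue, and let $\cH_0$ be their closed span. We ignore the trivial case $\cH_0=0$. Almost surely,
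\begin{equation}
\label{eq:KL}
s_1-m=\sum_j\zeta_jb_j\qquad\text{and}\qquad W=\sum_j\xi_jb_j\enspace ,
\end{equation}
where the $\zeta_j$ are centered and uncorrelated with variance one, and the $\xi_j$ are independent standard Gaussians.

\begin{lemma}
\label{lem:divide}
There exist an integer $r$ and a bounded linear operator $T$, from $\cH_0$ to the bounded holomorphic maps $\Omega_1\to\CC^r$, with two properties. The matrix $B=(b_1,\ldots,b_r)$ satisfies $V=B\cdot TV$ on $\Omega_1$ for all $V\in\cH_0$. For $j\le r$, the map $Tb_j$ is constant and equal to the $j$th unit vector.
\end{lemma}

\begin{proof}
We use three standard facts about coherent analytic sheaves \cite{GR}. First, the ascending chain of subsheaves of $\mathcal{O}^d$ generated by $b_1,\ldots,b_j$ becomes stationary on the relatively compact set $\Omega_3$, say at $j=r$. Second, sections of a coherent subsheaf are closed under locally uniform limits. So every $V\in\cH_0$ is a section of this subsheaf over $\Omega_3$. Third, Cartan's Theorem~B applies to the convex set $\Omega_3$ and gives $V=Bw$ with $w$ holomorphic there. Averaging $w(\theta)$ with $\overline{w(\bar\theta)}$ makes $w$ real at real points.

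Let $T_0V$ be the solution of $V=Bw$ of least norm among the square-integrable holomorphic maps on $\Omega_2$. The operator $T_0$ is linear and has a closed graph, so it is bounded. Define $T$ on $b_1,\ldots,b_r$ as required, and set $T=T_0$ on their orthogonal complement. Now restrict to $\Omega_1$. \qed
\end{proof}

The second lemma gives a radius of stability that does not shrink with $\varepsilon$.

\begin{lemma}
\label{lem:stable}
There are finitely many submanifolds $\Gamma\subset\RR^p\times\RR^r$ with the following property. Let $w$ be a smooth map from a neighborhood of $\Theta$ to $\RR^r$ whose graph is transversal to every $\Gamma$. Then there is $\delta>0$ such that $\cZ(m+\varepsilon Bw')$ is homeomorphic to $\cZ(m+\varepsilon Bw)$ whenever $0<\varepsilon<\delta$ and $w'$ is smooth with $\|w'-w\|_{C^1(\Theta)}<\delta$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:thom} to $\RR\times\Theta\times\RR^r$ and to the definable set
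\[
A=\bigl\{(\varepsilon,\theta,z)\in\RR\times\Theta\times\RR^r:\ \bigl(\theta,\,m(\theta)+\varepsilon B(\theta)z\bigr)\in S\bigr\}\enspace .
\]
Let the $\Gamma$ be the strata in $\{\varepsilon=0\}$. The function $\varepsilon$ has finitely many critical values on each stratum $Y$. So, for small $\varepsilon>0$, the slices $Y_\varepsilon$ form a Whitney stratification of $\RR^{p+r}$, compatible with $\Theta\times\RR^r$ and with the slice $A_\varepsilon$.

We claim that the graph of $w'$ over $\Theta$ is transversal to every $Y_\varepsilon$ once $\varepsilon>0$ and $\|w'-w\|_{C^1(\Theta)}$ are small enough. Otherwise there are $\varepsilon_i\to0$, maps $w_i\to w$ and points $\theta_i\in\Theta$ at which transversality fails. After passing to a subsequence, the stratum $Y$ is fixed, $\theta_i\to\theta$, and the tangent spaces of $Y_{\varepsilon_i}$ at $(\theta_i,w_i(\theta_i))$ tend to some $\tau$. Failure to span is a closed condition. Hence $\tau$ and the tangent space to the graph of $w$ at $(\theta,w(\theta))$ do not span $\RR^{p+r}$. But $\tau$ contains the tangent space of the stratum $\Gamma$ through that point. This contradicts the hypothesis on $w$.

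Choose $\delta$ so that the claim covers $w_t=(1-t)w+tw'$ for all $t$ in $I=(-1,2)$. Pull back the strata $Y_\varepsilon\subset\Theta\times\RR^r$ under $(t,\theta)\mapsto(\theta,w_t(\theta))$. By transversality, this gives a Whitney stratification of $I\times\Theta$, and the projection to $I$ is a submersion on each stratum. The projection is proper. The first isotopy lemma therefore gives a homeomorphism between the fibers over $t=0$ and $t=1$ that preserves strata. It matches the preimages of $A_\varepsilon$, and these are the two sets in the statement. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:limit}]
Put $W_N=\sqrt N(F_N-m)$. By the central limit theorem in Hilbert space and Skorokhod's representation, we may assume that $W_N\to W$ in $\cH_0$ almost surely. Then $TW_N\to TW$ in $C^1(\Theta)$.

By (\ref{eq:KL}) and Lemma~\ref{lem:divide}, we have $TW=\xi+w_0$, where the constant vector $\xi=(\xi_1,\ldots,\xi_r)$ is independent of the map $w_0$. The graph of $TW$ is transversal to $\Gamma$ exactly when $\xi$ is a regular value of $(\theta,z)\mapsto z-w_0(\theta)$ on the part of $\Gamma$ where this is defined. By Sard's theorem, that happens almost surely. Lemma~\ref{lem:stable} now shows that, for large $N$,
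\[
\cZ(F_N)=\cZ\bigl(m+N^{-1/2}B\cdot TW_N\bigr)\ \cong\ \cZ\bigl(m+N^{-1/2}W\bigr)\enspace .
\]
For each value of $W$, the family $\cZ(m+\varepsilon W)$ is definable. Its homeomorphism type is thus constant for small $\varepsilon>0$. \qed
\end{proof}

We turn to mixtures. Let $\varphi_j$ be the Gaussian density with mean $\mu_j$ and covariance $\Sigma_j$. The mixture density and the log-likelihood function are
\[
f_\theta=\sum_{j=1}^k\alpha_j\varphi_j\qquad\text{and}\qquad \ell(\theta)=\sum_{i=1}^N\log f_\theta(x_i)\enspace .
\]
Here $\theta\in\RR^p$ lists $\alpha_1,\ldots,\alpha_{k-1}$, the means and the covariances. In setting (a), all $\Sigma_j$ equal one matrix $\Sigma$.

\begin{lemma}
\label{lem:mix}
Let $R\ge2$, and let $P$ have density at most $R$ and support in the ball $|x|\le R$. There is $C=C(n,k)\ge1$ such that the following hold for $N\ge C$.
\begin{enumerate}
\item[(i)] Almost surely, every non-trivial critical point of $\ell$ is nondegenerate.
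\item[(ii)] Every non-trivial critical point satisfies $|\mu_j|\le R$ and $\Sigma_j\preceq R^2I$.
\item[(iii)] In setting (a), for $0<h\le R^{-C}$, the probability that $\Sigma$ has an eigenvalue below $h^2/2$ at some non-trivial critical point is at most $h^{N/(4k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For non-trivial $\theta$ and $v\in\RR^p\setminus\{0\}$, the function $x\mapsto\partial_v\log f_\theta(x)$ is not constant. Indeed, a constant value would be zero, because $\int\partial_vf_\theta=0$. But
\[
\partial_vf_\theta=\sum_j(\partial_v\alpha_j+\alpha_j\,\partial_v\log\varphi_j)\,\varphi_j\enspace ,
\]
and distinct Gaussians are linearly independent over the polynomials. So $\partial_vf_\theta=0$ forces $v=0$.

It follows that the $x$-gradient of $\partial_v\log f_\theta$ vanishes on a set of dimension at most $n-1$. Consider the samples for which it vanishes at all $x_i$, for some non-trivial $\theta$ and some unit vector $v$. They form a countable union of definable sets of dimension at most $2p-1+N(n-1)$. This is a null set when $N\ge2p$. At all other samples, the derivative of $\nabla\ell$ with respect to the data is surjective for every non-trivial $\theta$. Where it is surjective, the equation $\nabla\ell=0$ defines a manifold of dimension $Nn$. Sard's theorem for its projection to the data gives (i).

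(ii) Put $\gamma_{ij}=\alpha_j\varphi_j(x_i)/f_\theta(x_i)$. At a non-trivial critical point, $\mu_j$ is the mean of the data with weights proportional to $\gamma_{ij}$. In setting (b), $\Sigma_j$ is the corresponding covariance. In setting (a), $\Sigma$ is the average
\begin{equation}
\label{eq:pooled}
\Sigma=\frac1N\sum_{i,j}\gamma_{ij}(x_i-\mu_j)(x_i-\mu_j)^T
\end{equation}
of these covariances. The bounds follow.

(iii) Suppose $v^T\Sigma v<h^2/2$ for a unit vector $v\in\RR^n$. By (\ref{eq:pooled}), at least half of the data satisfy $\min_j|v\cdot(x_i-\mu_j)|<h$. So some slab of width $2h$ holds at least $N/(2k)$ points. Within the ball, this slab lies in one of at most $(C'R/h)^n$ fixed slabs of width $6h$, each of probability at most $C'R^nh$. The probability in question is thus at most $(C'R/h)^n\,2^N(C'R^nh)^{N/(2k)}$. This is at most $h^{N/(4k)}$ when $C$ is large. \qed
\end{proof}

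\begin{proof}[of Theorem \ref{thm:main}, convergence in distribution]
Choose $R\ge\sigma$ as in Lemma~\ref{lem:mix}, and let $X$ be the ball $|x|\le R$. In setting (a), where no $\sigma$ is given, take $h=R^{-C}$ and put $\sigma^2=h^2/2$. Define $\Theta$ by
\[
\alpha_j\ge0\,,\qquad |\mu_j|\le R\,,\qquad \sigma^2I\preceq\Sigma_j\preceq R^2I\qquad(j=1,\ldots,k)\enspace .
\]
Let $Z'_N$ count the non-trivial critical points in $\Theta$. For large $N$, Lemma~\ref{lem:mix} gives
\begin{equation}
\label{eq:agree}
Z_N=Z_N'\ \text{ in (b)}\,,\qquad \PP(Z_N\ne Z'_N)\le2^{-N/(4k)}\ \text{ in (a)}\enspace .
\end{equation}
The density $f_\theta(x)$ is positive on the compact set $\Theta\times X$. So the score $\nabla_\theta\log f_\theta(x)$ is holomorphic and bounded on a complex neighborhood of that set.

Apply Theorem~\ref{thm:limit} to the score, with $S=\{(\theta,0):\theta\in\Theta\text{ non-trivial}\}$. For large $N$, the set $\cZ(F_N)$ is almost surely discrete by Lemma~\ref{lem:mix}. Being definable, it is finite. Hence $Z'_N$, and with it $Z_N$, converges in distribution to the finite random variable
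\begin{equation}
\label{eq:Z}
Z=\lim_{\varepsilon\downarrow0}\ \#\bigl\{\theta\in\Theta\text{ non-trivial}:\ m(\theta)+\varepsilon W(\theta)=0\bigr\}\enspace .
\end{equation}
To count local maxima, append the Hessian of $\log f_\theta(x_i)$ to $s_i$, and let $S$ also require that this block be negative definite. \qed
\end{proof}

\begin{example}
\label{ex:disc} \rm
The limit can be random and unbounded. Take two components in the plane, with weights $1/2$, identity covariance, and means $\pm\mu$. Let $P$ be uniform on the disc of radius $3$. All critical points lie in that disc, and Theorem~\ref{thm:limit} applies. Up to a term free of $\mu$,
\[
\log f_\mu(x)=-|\mu|^2/2+\log\cosh(\mu\cdot x)\enspace .
\]
The expected log-likelihood depends only on $a=|\mu|$. Its derivative is $\EE[y\tanh(ay)]-a$, where $y$ is one coordinate of $x$. The first term is bounded and strictly concave in $a>0$, with slope $9/4$ at zero. So the derivative has a unique positive root $a_*$, which is simple. The zeros of $m$ are the origin, which is trivial and nondegenerate, and the circle $|\mu|=a_*$.

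Expand $\log\cosh(a_*|x|\cos t)=\sum_{j\ge0}\beta_j(|x|)\cos2jt$ and put $\kappa_j=\EE\,\beta_j(|x|)^2$. Along the circle, the Gaussian limit of the log-likelihood is, up to a constant term,
\[
V(t)=\sum_{j\ge1}\sqrt{\kappa_j/2}\,\bigl(\xi_j\cos2jt+\xi_j'\sin2jt\bigr)\enspace ,
\]
with independent standard Gaussians $\xi_j,\xi'_j$. Near the circle, the radial part of $m+\varepsilon W=0$ gives $a=a_*+O(\varepsilon)$. The angular part then reads $V'(t)+O(\varepsilon)=0$, with the error small in $C^1$. The zeros of $V'$ are almost surely simple. So $Z$ is their number in $[0,2\pi)$, and Rice's formula \cite{AW} gives
\[
\EE Z\,=\,4\,\Bigl(\sum_j j^4\kappa_j\Big/\sum_j j^2\kappa_j\Bigr)^{1/2}\enspace .
\]
Infinitely many $\kappa_j$ are positive, since $\log\cosh$ is not a polynomial. Each of these harmonics dominates with positive probability, and then $Z=4j$. Thus no deterministic bound exists, even for bounded data and known covariance.
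\end{example}

\section{Few Critical Points}
\label{sec3}

Convergence in distribution does not control rare samples, and Example~\ref{ex:disc} shows that these can have very many critical points.

\begin{problem}
Does the expected number of critical points stay bounded as $N$ grows? How unlikely is a sample with more than $t$ of them?
\end{problem}

We answer both questions for analytic estimating equations in general. The set $\Theta$ is again any compact convex semialgebraic subset of $\RR^p$.

\begin{theorem}
\label{thm:tail}
Let $X\subset\RR^n$ be a closed ball, and let $s(\theta,x)\in\RR^p$ be analytic near $\Theta\times X$. Let $x_1,x_2,\ldots$ be independent with a common bounded density on $X$. There are $C,c>0$ such that, for all $N\ge C$ and $t\ge0$,
\[
\PP\Bigl(\ \sum_{i=1}^Ns(\cdot,x_i)\text{ has more than $t$ nondegenerate zeros in }\Theta\Bigr)\,\le\, C\exp(-t^c)\enspace .
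\]
\end{theorem}

We need a theorem of Cluckers, Pila and Wilkie \cite{CPW}; see also \cite{BN}.
\begin{quote}
{\em For every definable family of $r$-dimensional subsets of $[-1,1]^D$ there is a constant $C$ such that, for each integer $\nu\ge1$, each member $Y$ is covered by the images of at most $C\nu^C$ maps $\psi:(0,1)^r\to Y$ of class $C^\nu$ whose coordinates satisfy $|\partial^a\psi|\le a!$ for all $|a|\le\nu$.}
\end{quote}
The next lemma combines this with the Kac--Rice inequality \cite{AW} and with Yomdin's method of Taylor approximation and B\'ezout bounds \cite{YC}. For Gaussian fields with nondegenerate jets, finiteness of moments was proved by other means in \cite{GS}.

\begin{lemma}
\label{lem:count}
Fix $\rho>0$ and a definable family of subsets of $[-1,1]^D$. There is a constant $C$ with the following property. Let $K\ge2$, and let $Y$ be a member of the family that is an $r$-dimensional submanifold. Let $H$ be a random holomorphic map from the complex $\rho$-neighborhood of $Y$ to $\CC^r$, such that $H(y)$ has a density bounded by $K$ for each $y\in Y$. Then, with probability at least $1-1/K$, either $\sup|H|>K$ or $H|_Y$ has at most $(C\log K)^C$ nondegenerate zeros.
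\end{lemma}

\begin{proof}
We work on the event $\sup|H|\le K$. Let $\delta=K^{-A}$ and $\nu=\lceil 3A\log_2K\rceil$, where $A$ is a large constant chosen at the end. Until then, $C$ does not depend on $A$. Cover $Y$ by $C\nu^C$ maps $\psi$ as above, and put $G=H\circ\psi$. Cauchy's estimates and composition of majorant series give
\begin{equation}
\label{eq:deriv}
|\partial^aG|\,\le\, K\,C^{|a|}\,a!\qquad\text{for }|a|\le\nu\enspace .
\end{equation}

The critical values of $\psi$ have $r$-dimensional measure zero. Cover them by small balls, centered on $Y$, with radii $\eta_i$. A zero of $H$ in the $i$th ball forces $|H|\le CK\eta_i$ at its center, which has probability at most $CK^{r+1}\eta_i^r$. The sum $\sum\eta_i^r$ can be made arbitrarily small. So, almost surely, every nondegenerate zero of $H|_Y$ comes from a nondegenerate zero of some $G$.

Call $u\in(0,1)^r$ {\em fragile} if $|\det G'(u)|<\delta$, or if $u$ is at distance less than $\delta$ from the boundary. This is an open condition. By the change of variables formula, the number of fragile nondegenerate zeros of $G$ is at most
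\[
\liminf_{\eta\to0}\ \frac{1}{{\rm vol}\{|z|<\eta\}}\int_{u\text{ fragile},\ |G(u)|<\eta}|\det G'(u)|\,du\enspace .
\]
By Fatou's lemma and the density bound, its expectation on our event is at most $K(\delta+2r\delta(CK)^r)$. Hence the probability that some $G$ has such a zero is at most
\begin{equation}
\label{eq:fragile}
C\nu^CK^{r+1}\delta\enspace .
\end{equation}

It remains to count the zeros $u$ that are not fragile. There the least singular value of $G'(u)$ is at least $\lambda=\delta/(CK)^{r-1}$. Take $\eta=\lambda/(CK)$ with $C$ large. By (\ref{eq:deriv}),
\[
|G(u')-G'(u)(u'-u)|\,\le\,\lambda|u'-u|/2\qquad\text{for }|u'-u|\le2\eta\enspace .
\]
So the balls of radius $\eta$ around these zeros are disjoint. By invariance of the degree, a continuous map that differs from $G$ by less than $\lambda\eta/2$ on such a ball has a zero in it.

Cut $(0,1)^r$ into a constant number of equal cubes. Let $\tilde G$ be the Taylor polynomial of $G$ of degree $\nu-1$ at the center of one of them. If the cubes are small enough, (\ref{eq:deriv}) gives $|G-\tilde G|\le CK2^{-\nu}\le CK\delta^3$ on the part of the doubled cube inside $(0,1)^r$. For large $A$ this error is less than $\lambda\eta/4$, and the doubled cube contains every ball of radius $\eta$ centered in the original one. Add a small constant vector to $\tilde G$ so that $0$ is a regular value. By B\'ezout's theorem, it then has at most $\nu^r$ real zeros. So $G$ has at most $C\nu^r$ zeros that are not fragile.

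Finally, choose $A$ so large that (\ref{eq:fragile}) is also at most $1/K$ for all $K\ge2$. Summing over the maps $\psi$ gives the claim. \qed
\end{proof}

The required densities come from oscillatory integrals.

\begin{lemma}
\label{lem:density}
Let $K\ge2$, and let $X\subset\RR^n$ be a ball of radius at most $K$. Let $u:X\to\RR^r$ be smooth, with derivatives up to order $\nu+1$ bounded by $K$. Suppose that, for every unit vector $v$ and every $x\in X$, some derivative of $v\cdot u$ of order between $1$ and $\nu$ has absolute value at least $1/K$ at $x$. If $N>r\nu$ and $x_1,\ldots,x_N\in X$ are independent with densities at most $K$, then $\sum_iu(x_i)$ has density at most $K^C$, where $C=C(n,r,\nu)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the image under $u$ of Lebesgue measure on $X$. A fine grid cuts $X$ into at most $K^C$ convex pieces. Given $v$, on each piece some directional derivative of $v\cdot u$, of an order $1\le l\le\nu$, stays above $1/(CK)$ in absolute value. On the segments in that direction, apply van der Corput's lemma \cite[\S VIII.1]{Ste} if $l\ge2$, and integrate by parts if $l=1$. This gives $|\hat\pi(\omega)|\le K^C(1+|\omega|)^{-1/\nu}$.

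For $N_0=r\nu+1$, Fourier inversion now bounds the density of $\pi^{*N_0}$ by $K^C$. The law of the sum of $N_0$ terms is at most $K^{N_0}\pi^{*N_0}$. Adding further independent terms does not increase the bound. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:tail}]
We use Section~\ref{sec2} with $s_i=s(\cdot,x_i)$ and a small neighborhood $\Omega$. Extend $T$ to $\cH$ by zero on $\cH_0^\perp$, and put
\[
u(\theta,x)=T\bigl(s(\cdot,x)-m\bigr)(\theta)\,,\qquad w_N(\theta)=N^{-1/2}\sum_{i=1}^Nu(\theta,x_i)\enspace .
\]
The map $u$ is analytic, and $F_N=m+N^{-1/2}Bw_N$ almost surely. Let $U$ be the set of real points at distance less than $\rho/2$ from $\Theta$.

We first bound the density of $w_N(\theta)$, uniformly in $\theta\in U$ and large $N$. By (\ref{eq:KL}), the vector $u(\theta,x_1)$ is $(\zeta_1,\ldots,\zeta_r)$ plus an uncorrelated term. Its covariance matrix is therefore at least $I$. So $v\cdot u(\theta,\cdot)$ is a nonconstant analytic function for every unit vector $v$, and at each $x\in X$ it has a nonzero derivative of positive order. By compactness in $(\theta,v,x)$, Lemma~\ref{lem:density} applies with fixed $\nu$ and $K$. Thus a sum of $N_0=r\nu+1$ terms has uniformly bounded density and support.

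Let $\chi$ be the characteristic function of $u(\theta,x_1)$. The covariance bound and boundedness of $u$ give $|\chi(\omega)|\le e^{-|\omega|^2/4}$ on a fixed ball around $0$. Outside that ball, the phase of the sum of $N_0$ terms has bounded density modulo $2\pi$, so $|\chi|\le1-c$. Plancherel's theorem gives $\int|\chi|^{2N_0}\le C$. Hence the density of $w_N(\theta)$ is at most
\[
\int|\chi(\omega/\sqrt N)|^N\,d\omega\ \le\ C+CN^{r/2}(1-c)^{N-2N_0}\ \le\ C\enspace .
\]

Now let $K\ge2$ and $\Psi(\theta,z)=m(\theta)+N^{-1/2}KB(\theta)z$. Define
\[
Y=\bigl\{(\theta,z)\in U\times(-1,1)^r:\ \Psi(\theta,z)=0,\ d\Psi\text{ is surjective at }(\theta,z)\bigr\}\enspace .
\]
This is an $r$-dimensional manifold, or empty. It belongs to one bounded definable family, indexed by $N^{-1/2}K$. Put $H(\theta,z)=Kz-w_N(\theta)$.

Since $\EE\|W_N\|^2$ does not depend on $N$, we have $\sup_{\Omega_1}|w_N|<K$ with probability at least $1-C/K^2$. On that event, a nondegenerate zero $\theta\in\Theta$ of $F_N$ gives the point $(\theta,w_N(\theta)/K)$ of $Y$, where $H$ vanishes. It is a nondegenerate zero of $H|_Y$, because a vector in $\ker d\Psi\cap\ker dH$ is determined by its $\theta$-part, which lies in $\ker dF_N$. Apply Lemma~\ref{lem:count}, after a fixed rescaling of $\theta$ and with $CK$ in place of $K$. We find that $F_N$ has more than $(C\log K)^C$ nondegenerate zeros in $\Theta$ with probability at most $C/K$. Choosing $K=\exp(t^{1/C}/C)$ for large $t$ proves the theorem. \qed
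\end{proof}

\section{Growing Domains}
\label{sec4}

So far the domain $\Theta\times X$ has been fixed. For Gaussian mixtures we can let it grow, at a polynomial cost. Both results of this section cover equal and free covariances.

\begin{proposition}
\label{prop:grow}
There is $C=C(n,k)$ such that the following holds for $N\ge C$ and $L\ge\max(C,\log N)$. Let $P$ have density at most $L$ and support in the ball $|x|\le L$. Then, with probability at least $1-e^{-L}$, at most $L^C$ non-trivial critical points of $\ell$ have all covariance eigenvalues at least $1/L$.
\end{proposition}

\begin{theorem}
\label{thm:unbounded}
Let $P$ have a bounded density, and suppose $\EE\, e^{a|x|}<\infty$ for some $a>0$. In both settings of Theorem~\ref{thm:main} there is $C$ such that $Z_N\le(\log N)^C$ with probability tending to one.
\end{theorem}

The proof needs an explicit substitute for Lemma~\ref{lem:divide} that remains valid when components merge. Let $q=(q_1,\ldots,q_k)$ be polynomials of degree at most two with $q_j(0)=0$, and let $|q|$ be the norm of their coefficient vector.

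\begin{lemma}
\label{lem:jet}
Let $\nu=3(2^k-1)$. There are entire functions $E_a(q,x)$, indexed by $|a|<\nu$ and bounded by $\exp((2+|q|+|x|)^C)$, such that every $g=\sum_jh_je^{q_j}$, with polynomials $h_j$ of degree at most two, satisfies
\[
g(x)=\sum_{|a|<\nu}\partial^ag(0)\,E_a(q,x)\enspace .
\]
\end{lemma}

\begin{proof}
Fix $x$, and put $y(t)=g(tx)$ and $D_j=\frac{d}{dt}-\frac{dq_j(tx)}{dt}$. The operator $D_j$ lowers the degree of the polynomial in front of $e^{q_j(tx)}$, and raises the other degrees by at most one. So $y$ is killed by applying $D_1$ three times, then $D_2$ six times, and so on, ending with $3\cdot2^{k-1}$ applications of $D_k$.

The result is a monic linear differential equation of order $\nu$, whose coefficients are polynomials in $(t,q,x)$. Its fundamental solutions at $t=1$ are entire in $(q,x)$, and Gronwall's inequality bounds them as stated. The initial values $y^{(l)}(0)$ for $l<\nu$ are linear in the $\partial^ag(0)$, with coefficients polynomial in $x$. \qed
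\end{proof}

We call $(\partial^ag(x))_{|a|<\nu}$ the {\em jet} of $g$ at $x$, and we write $E=(E_a)$.

\begin{proof}[of Proposition \ref{prop:grow}]
Say that a quantity is {\em moderate} if it is at most $\exp(L^C)$, and let $X$ be the ball $|x|\le L$. By Lemma~\ref{lem:mix}, we need only count nondegenerate critical points with $|\mu_j|\le L$ and eigenvalues in $[1/L,L^2]$. For such parameters and $x\in X$, we have $|\log\varphi_j(x)|\le\Lambda$ with $\Lambda=CL^3$. The gradient of $\log\varphi_j(x)$ in $(\mu_j,\Sigma_j)$ is at most $CL^4$. Write $\varphi_j=\varphi_j(0)e^{q_j}$, so that $|q|\le L^C$.

{\em Cells.} Treat $\alpha_1,\ldots,\alpha_k$ as separate coordinates. Cover the range of each by the interval $(0,e^{-3\Lambda})$ and $O(\Lambda)$ intervals of the form $(b,4b)$. Cover the range of the means and covariances by open cubes of side $L^{-5}$. Keep the product cells that meet our parameter region. There are at most $L^C$ of them.

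Rescale a cell to a cube with sides $(-1,1)$, and consider its complex $\frac1{10}$-neighborhood. There, for $x\in X$, each term $\alpha_j\varphi_j(x)$ either has argument in $[-1,1]$ or has modulus at most $Ce^{-2\Lambda}$. One term of the first kind has modulus at least $ce^{-\Lambda}$. So $1/f_\theta(x)$ is holomorphic and moderate on this neighborhood.

{\em Equations.} For $v\in\RR^p$ put $g_v=\partial_vf_\theta-f_\theta\cdot\partial_v\log f_\theta(0)$. This function has the form in Lemma~\ref{lem:jet}, and $g_v(0)=0$. If $\theta$ is non-trivial and $v\ne0$, then $g_v\ne0$ by the proof of Lemma~\ref{lem:mix}(i). Write the jet of $g_v$ at $0$ as $v^TJ(\theta)$. By Lemma~\ref{lem:jet}, the matrix $J(\theta)$ has rank $p$. For an invertible $p\times p$ submatrix $J_0$ of $J$, put $Q=J_0^{-1}J$ and $y=NJ_0^{-1}\nabla_\theta\log f_\theta(0)$. Then
\begin{equation}
\label{eq:H}
J_0^{-1}\nabla\ell(\theta)\,=\,y+\sum_{i=1}^N\frac{Q\,E(q,x_i)}{f_\theta(x_i)}\,=:\,H(\theta,Q,y)\enspace .
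\end{equation}
If $|\det J_0|$ is maximal, then the entries of $Q$ lie in $[-1,1]$ by Cramer's rule. In that case the sum in (\ref{eq:H}) is moderate, since $N\le e^L$. So at a critical point we have $|y|<K_1$, for a fixed moderate $K_1$.

Fix a cell and the position of $J_0$. Consider the non-trivial parameters $\theta$ in the cell for which $J_0$ is invertible, $Q$ has entries in $(-2,2)$, and $|y|<K_1$. Let $Y$ be the graph of $(Q/2,\,y/K_1)$ over this set, with the cell rescaled as above. It is a $p$-dimensional manifold. Each critical point to be counted gives a nondegenerate zero of $H|_Y$ for one of at most $L^C$ such manifolds.

The entries of $Q$ and $y$ are rational in $\theta$ and the numbers $\varphi_j(0)$. On a cell, $\varphi_j(0)$ is a constant times $(\det\Sigma_j)^{-1/2}\exp(c_j-\mu_j^T\Sigma_j^{-1}\mu_j/2)$, where $c_j$ can be chosen to keep the exponent in $[-1,1]$. Regard these constants, the cell, $N$ and $K_1$ as real parameters. Then all our manifolds belong to a single definable family. As a function of independent variables, $H$ is holomorphic and moderate on the complex $\frac1{10}$-neighborhood of $Y$.

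{\em Densities.} Fix a point of $Y$, and put $u=QE(q,\cdot)/f_\theta$. Its derivatives up to order $\nu+1$ are moderate on $X$. For a unit vector $v$, we have $v\cdot u=g/f_\theta$, where $g$ is as in Lemma~\ref{lem:jet} and $g(0)=0$. The jet of $g$ at $0$ is $v^TQ$. It has norm at least one, because $Q$ contains an identity matrix.

Fix $x\in X$, put $\lambda=g(x)/f_\theta(x)$, and let $\eta$ be the norm of the jet of $v\cdot u-\lambda$ at $x$. Each of the following is at most a moderate multiple of $\eta$:
\begin{itemize}
\item the jet of $g-\lambda f_\theta$ at $x$, by the product rule;
\item its jet at $0$, by Lemma~\ref{lem:jet} centered at $x$ and Cauchy's estimates;
\item $|\lambda|$, because $g-\lambda f_\theta$ has the value $-\lambda f_\theta(0)$ at $0$;
\item the jet of $g$ at $0$, by the last two items.
\end{itemize}
So $1/\eta$ is moderate. As $v\cdot u-\lambda$ vanishes at $x$, the hypothesis of Lemma~\ref{lem:density} holds with a moderate constant. Hence $H$ has moderate density at each point of $Y$.

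Apply Lemma~\ref{lem:count} with $K=\exp(L^{C'})$ and $C'$ large. Each manifold contributes at most $L^C$ zeros, and the total failure probability is at most $e^{-L}$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:unbounded}]
With probability tending to one, all data lie in the ball of radius $R=(2/a)\log N$. Conditionally on this, they are independent, with density at most $R$ for large $N$. Put $h=R^{-C}$ as in Lemma~\ref{lem:mix}(iii), and $L=\max(2/h^2,\log N)$. With probability tending to one, every critical point counted by $Z_N$ has eigenvalues at least $1/L$. Proposition~\ref{prop:grow} gives the bound. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}, tails and moments]
By Theorem~\ref{thm:tail} and Lemma~\ref{lem:mix}(i), we have $\PP(Z'_N>t)\le C\exp(-t^c)$ for all large $N$. So $Z$ satisfies the same bound, and all moments of $Z_N'$ converge to those of $Z$. This settles setting (b).

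In setting (a), combine Proposition~\ref{prop:grow} with Lemma~\ref{lem:mix}(iii) for $h^2=2/L$. For large $N$ and all $L\ge\log N$,
\[
\PP(Z_N>L^C)\,\le\, e^{-L}+(2/L)^{N/(8k)}\enspace .
\]
Thus $\EE Z_N^{2l}\le(\log N)^{2lC}+o(1)$ for each fixed $l$. By (\ref{eq:agree}) and the Cauchy--Schwarz inequality,
\[
0\,\le\,\EE Z_N^l-\EE (Z'_N)^l\,\le\,(\EE Z_N^{2l})^{1/2}\,2^{-N/(8k)}\,\longrightarrow\,0\enspace .
\]
The number of non-trivial local maxima is at most $Z_N$. So it inherits the tail bound and the uniform integrability of each power. \qed
\end{proof}

\section{Conclusion}

The transcendence found in \cite{ADS} rules out an algebraic count of critical points, but a statistical count exists. For bounded data, and with covariances equal or bounded below, the number of non-trivial critical points has the limit law (\ref{eq:Z}). Its mean is finite, and large values are rare uniformly in the sample size. Our constants depend on $P$ and are not explicit. It would be useful to bound the asymptotic ML degree in terms of the singularities of $m$.

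\begin{remark} \rm
Theorem~\ref{thm:limit} assumes only a holomorphic score with a square-integrable bound. It therefore covers least squares fitting of any fixed neural network with analytic activations, given bounded inputs, weights in a box, and responses of finite variance. The network may be overparametrized and its critical set may be infinite. The homeomorphism type of that set still has a limit law.
\end{remark}

\begin{remark} \rm
We have not proved a limit law for unbounded data. When $P$ is Gaussian, Hartigan's analysis of the likelihood ratio \cite{Har} suggests that small components in the tails make $Z_N$ diverge slowly. The best exponent in Theorem~\ref{thm:unbounded} is open. So is the existence of a limit law on a fixed compact parameter set for such data. The obstacle is that the expected log-likelihood need not be analytic \cite[\S7.8]{Wat}.
\end{remark}

\begin{thebibliography}{99}

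\bibitem{ADS} Am\'endola, C., Drton, M., Sturmfels, B.: Maximum likelihood estimates for Gaussian mixtures are transcendental. In: MACIS 2015, LNCS 9582, 579--590 (2016)

\bibitem{AR} Am\'endola, C., Rodriguez, J.I.: A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558 (2026)

\bibitem{AW} Aza\"is, J.-M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields. Wiley (2009)

\bibitem{BN} Binyamini, G., Novikov, D.: Complex cellular structures. Ann. of Math. 190, 145--248 (2019)

\bibitem{CHKS} Catanese, F., Ho\c{s}ten, S., Khetan, A., Sturmfels, B.: The maximum likelihood degree. Amer. J. Math. 128, 671--697 (2006)

\bibitem{CPW} Cluckers, R., Pila, J., Wilkie, A.: Uniform parameterization of subanalytic sets and diophantine applications. Ann. Sci. \'Ec. Norm. Sup\'er. 53, 1--42 (2020)

\bibitem{Day} Day, N.E.: Estimating the components of a mixture of normal distributions. Biometrika 56, 463--474 (1969)

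\bibitem{DHOST} Draisma, J., Horobe\c{t}, E., Ottaviani, G., Sturmfels, B., Thomas, R.: The Euclidean distance degree of an algebraic variety. Found. Comput. Math. 16, 99--149 (2016)

\bibitem{DM} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497--540 (1996)

\bibitem{FY} Fran\c{c}oise, J.-P., Yomdin, Y.: Bernstein inequalities and applications to analytic geometry and differential equations. J. Funct. Anal. 146, 185--205 (1997)

\bibitem{GS} Gass, L., Stecconi, M.: The number of critical points of a Gaussian field: finiteness of moments. Probab. Theory Related Fields 190 (2024)

\bibitem{GWPL} Gibson, C.G., Wirthm\"uller, K., du Plessis, A.A., Looijenga, E.: Topological Stability of Smooth Mappings. Lecture Notes in Math. 552, Springer (1976)

\bibitem{Pop} Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252 (2026)

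\bibitem{GR} Grauert, H., Remmert, R.: Theory of Stein Spaces. Springer (1979); Coherent Analytic Sheaves. Springer (1984)

\bibitem{HSW} Han, Y., Shen, Y., Wu, Y.: Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566 (2026)

\bibitem{Har} Hartigan, J.A.: A failure of likelihood asymptotics for normal mixtures. In: Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer, vol. 2, 807--810 (1985)

\bibitem{Hat} Hathaway, R.J.: A constrained formulation of maximum-likelihood estimation for normal mixture distributions. Ann. Statist. 13, 795--800 (1985)

\bibitem{Hir} Hironaka, H.: Stratification and flatness. In: Real and Complex Singularities (Oslo 1976), 199--265. Sijthoff and Noordhoff (1977)

\bibitem{Jin} Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J., Jordan, M.I.: Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In: Advances in Neural Information Processing Systems 29 (2016)

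\bibitem{Kho} Khovanskii, A.G.: Fewnomials. American Mathematical Society (1991)

\bibitem{LS} Lerario, A., Stecconi, M.: Differential topology of Gaussian random fields. arXiv:1902.03805 (2019)

\bibitem{Loi} Loi, T.L.: Verdier and strict Thom stratifications in o-minimal structures. Illinois J. Math. 42, 347--356 (1998)

\bibitem{MBM} Mei, S., Bai, Y., Montanari, A.: The landscape of empirical risk for nonconvex losses. Ann. Statist. 46, 2747--2774 (2018)

\bibitem{Ree} Reeds, J.A.: Asymptotic number of roots of Cauchy location likelihood equations. Ann. Statist. 13, 775--784 (1985)

\bibitem{Ste} Stein, E.M.: Harmonic Analysis. Princeton University Press (1993)

\bibitem{Wat} Watanabe, S.: Algebraic Geometry and Statistical Learning Theory. Cambridge University Press (2009)

\bibitem{YC} Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math. 1834, Springer (2004)

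\end{thebibliography}

\end{document}
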